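# A short proof that the Euclidean TSP constant is less than 0.903

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shortest tour through $n$ independent uniform points in the unit square has length asymptotic to $\beta_2\sqrt n$, where $\beta_2$ is the Beardwood–Halton–Hammersley constant. Yu and Carlsson proved $\beta_2<0.90304$ by a large computation. We prove $\beta_2<0.903$ by an argument that can be checked with a pocket calculator. We divide each strip of the classical construction into two lanes and change lanes after a fixed delay. The resulting path is a renewal process, and Jensen's inequality bounds its mean length in terms of six values of one elementary function.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent uniform points in $[0,1]^2$. For a finite planar set $S$, write $TSP(S)$ for the length of a shortest closed tour through $S$. We use the following theorem of Beardwood, Halton and Hammersley [2].

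**Theorem 1.** *There is a constant $\beta_2$ such that, almost surely,*
$$\lim_{n\to\infty}\frac{TSP(X_1,\dots,X_n)}{\sqrt n}=\beta_2 .$$

Simulations suggest $\beta_2\approx0.71$ [1]. The construction in [2] gives an upper bound of about $0.92116$, and Steinerberger [7] showed that it can be lowered, with a guaranteed gain of order $10^{-6}$. Yu and Carlsson [9] developed his idea into a computer-aided proof of $\beta_2<0.90304$. Their proof bounds a nine-dimensional integral over boxes obtained from a decision tree built on $7.5\times10^7$ samples. The journal version of their paper states $0.9038$, which Gaudio and Guan [5] lowered to $0.90367$. Dong and Cao [4] have since obtained $\beta_2\le0.8810$ by numerically bounding an eleven-dimensional integral.

We prove
$$\beta_2<0.903 .$$
This implies the theorem of Yu and Carlsson. It is weaker than the bound of Dong and Cao, but it needs no computer and uses no earlier numerical estimate. Apart from Theorem 1, we use only standard facts about Poisson processes and Wald's identity.

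## 2 Approach for the upper bound

### 2.1 Prior work and preliminaries

Let $\mathcal P$ be a Poisson process of intensity 1 in the plane, and let $M$ be a Poisson variable of mean $L^2$, independent of the $X_i$. Then $TSP(\mathcal P\cap[0,L]^2)/L^2$ has the same law as $TSP(X_1,\dots,X_M)/L$, which tends to $\beta_2$ in probability by Theorem 1. Fatou's lemma gives
$$\beta_2\le\liminf_{L\to\infty}\frac{\mathbb E\,TSP(\mathcal P\cap[0,L]^2)}{L^2}.\tag{1}$$

The construction in [2] cuts the square into horizontal strips and visits the points of each strip from left to right. Steinerberger [7] observed that this order wastes length when the points zigzag between the top and bottom of a strip. The proofs in [4, 7, 9] remove zigzags by reordering blocks of consecutive points, and [5] also moves points between strips. Comparing the possible orders of a block leads to integrals of high dimension.

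We keep the strips and the aim of removing zigzags, but choose the order without comparing path lengths. The salesman stays in one half of the strip until he would pass a waiting point in the other half by more than a fixed distance $c>0$. Serving two queues in alternating batches to save switching costs is a familiar idea from polling systems [8].

Divide the strip $\mathbb R\times[0,2)$ into *lane* 0, which is $\mathbb R\times[0,1)$, and *lane* 1, which is $\mathbb R\times[1,2)$. Lane numbers are read modulo 2. The abscissas of the points of $\mathcal P$ in the two lanes are independent Poisson processes of rate 1. Given these two processes, the heights are independent and uniform in their lanes.

**Definition 1.** Add a point $P_0$ to lane 0, with abscissa $t_0=-c$ and an independent uniform height. For $k\ge0$, let $P_{k+1}$ be the first point of lane $k+1$ with abscissa greater than $t_k+c$, and let $t_{k+1}$ be its abscissa. *Stage $k$* starts at $P_k$, visits from left to right the points of lane $k$ with abscissa in $(t_k,\,t_{k+1}+c]$, and then crosses to $P_{k+1}$. The *two-lane path* consists of stages $0,1,2,\dots$ in order.

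The point $P_{k+2}$ is the first point of lane $k$ beyond $t_{k+1}+c$, so each lane is resumed exactly where it was left. Hence the first $N$ stages visit every point of the strip with abscissa in $(0,t_N)$.

### 2.2 Reduction to one-dimensional integrals

Let $U,U'$ be independent and uniform on $[0,1]$, and set
$$f(x)=\mathbb E\sqrt{x^2+(U-U')^2},\qquad g(x)=\mathbb E\sqrt{x^2+(1+U-U')^2}.$$
The two-lane path uses only the lane and the abscissa of each point to determine its order. Given these data, an edge of horizontal extent $x$ therefore has mean length $f(x)$ if it stays in a lane, and $g(x)$ if it crosses.

**Theorem 2.** *For every $c>0$,*
$$\beta_2\le\frac1{2(1+c)}\left(\int_0^\infty f(x)\mu(x)\,dx+\int_0^\infty g(x)\nu(x)\,dx\right),\tag{2}$$
*where*
$$\mu(x)=\begin{cases}(2+2c-x)e^{-x},&x\le2c,\\ 2e^{2c-2x},&x>2c,\end{cases}
\qquad
\nu(x)=\begin{cases}2e^{-c}\cosh x,&x\le c,\\ 2e^{-2x},&x>c.\end{cases}$$

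**Proof.** *Renewal.* Reveal the abscissas stage by stage. At the start of stage $k$, lane $k$ has been read up to $t_k$ and lane $k+1$ up to $t_k+c$. We read lane $k+1$ up to its next point $t_{k+1}$, and then lane $k$ up to $t_{k+1}+c$. This restores the starting situation with the lanes exchanged. By the strong Markov property, the unread parts of the lanes are again independent Poisson processes, independent of what has been read.

Consequently the abscissas in stage $k$, measured from $t_k$, are independent and identically distributed over $k$. The variable $W=t_{k+1}-t_k-c$ is exponential with mean 1. Given $W$, the points that follow $P_k$ in its lane during stage $k$ form a rate 1 Poisson process on an interval of length $T=2c+W$.

*Edges within the lane.* Condition on $T$. An edge of horizontal extent $x<T$ starts either at $P_k$ or at a Poisson point among the first $T-x$ units of the interval. In either case the gap to the next point has density $e^{-x}$. By the Mecke formula [6, Theorem 4.1], the expected number of these edges with extent in $dx$ is
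$$e^{-x}\,\mathbb E\big[(1+T-x)\mathbf 1_{\{T>x\}}\big]\,dx=\mu(x)\,dx .$$
For $x>2c$ we used the fact that $T>x$ has probability $e^{2c-x}$ and that, on this event, $T-x$ has conditional mean 1.

*The crossing edge.* Let $t_{k+1}+c-A$ be the abscissa of the last point visited before the crossing, which may be $P_k$ itself. Then
$$\mathbb P(A>x)=e^{-x}\,\mathbb P(T>x).$$
So $A$ has density $e^{-x}$ on $[0,2c]$ and $2e^{2c-2x}$ beyond $2c$. The crossing edge has horizontal extent $|A-c|$, whose density is $\nu$.

Let $C_k$ be the conditional mean length of stage $k$, given the abscissas in both lanes. We have shown that the pairs $(C_k,\,t_{k+1}-t_k)$ are independent and identically distributed, with means
$$C:=\int_0^\infty f\mu\,dx+\int_0^\infty g\nu\,dx\qquad\text{and}\qquad 1+c .$$

*Assembling a tour.* Let $L$ be a positive even integer, and stop the path at $P_N$, where $N=\min\{k:t_k>L\}$. Since $t_{N-1}\le L$, the abscissa $t_N$ is at most that of the first point beyond $L+c$ in the lane of $P_N$. Summing the mean waiting distances in the two lanes gives
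$$0\le\mathbb E(t_N-L)\le c+2 .$$
As $N$ is a bounded stopping time, Wald's identity gives $(1+c)\,\mathbb EN=\mathbb Et_N+c=L+O(1)$. It also shows that the stopped path has mean length
$$C\,\mathbb EN=\frac{CL}{1+c}+O(1).$$

Construct such a path in each of the $L/2$ strips covering $[0,L]^2$, and traverse the paths in alternating directions. Joining two consecutive paths costs $O(1)$ in expectation, and closing the tour costs $O(L)$ in expectation. By the triangle inequality, skipping the points outside the square does not increase the length. Hence
$$\mathbb E\,TSP(\mathcal P\cap[0,L]^2)\le\frac{CL^2}{2(1+c)}+O(L),$$
and (2) follows from (1). ∎

## 3 Derivation of the upper bound

### 3.1 Calculation of the mean edge lengths

We have $f(0)=1/3$ and $g(0)=1$. Since $|U-U'|$ has density $2(1-y)$ on $[0,1]$, direct integration gives, for $x>0$,
$$f(x)=x^2\log\frac{1+\sqrt{1+x^2}}{x}+\frac{(1-2x^2)\sqrt{1+x^2}+2x^3}{3}.\tag{3}$$
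Two independent uniform heights in $[0,2]$ lie in the same lane with probability $1/2$. Thus $\tfrac12(f(x)+g(x))=\mathbb E\sqrt{x^2+4(U-U')^2}=2f(x/2)$, that is,
$$g(x)=4f(x/2)-f(x).\tag{4}$$

### 3.2 Numerical analysis

The only integration estimate we need is a form of the classical two-point Gauss–Radau rule [3].

**Lemma 1.** *Let $\varphi$ be $f$ or $g$, and let $a\ge0$. Let $w\ge0$ be a function on $[a,\infty)$ whose moments $m_j=\int_a^\infty(x-a)^jw(x)\,dx$, $j=0,1,2$, are finite and positive. If $d\ge m_2/m_1$, then*
$$\int_a^\infty\varphi(x)w(x)\,dx\le m_0\,\varphi(a)+m_1\,\frac{\varphi(a+d)-\varphi(a)}{d}.$$

**Proof.** The inequality is linear in $\varphi$, so it suffices to prove it for $\varphi(x)=\sqrt{x^2+y^2}$ with $y\ne0$ and then average over $y$. The second derivative $y^2(x^2+y^2)^{-3/2}$ is positive and decreasing on $[0,\infty)$. Hence $\varphi'$ is increasing and concave there, and so is
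$$s(t)=\frac{\varphi(a+t)-\varphi(a)}{t}=\int_0^1\varphi'(a+\theta t)\,d\theta .$$
Jensen's inequality for the probability density $(x-a)w(x)/m_1$ now gives
$$\int_a^\infty\big(\varphi(x)-\varphi(a)\big)w(x)\,dx=\int_a^\infty s(x-a)\,(x-a)w(x)\,dx\le m_1\,s(m_2/m_1)\le m_1\,s(d).\qquad∎$$

## 4 Computation of the bound

### 4.1 Selection of parameters

Take $c=1/3$, so that the factor in (2) is $3/8$. Put $p=e^{-1/3}=0.7165313\ldots$, so that $p^2<0.5135$ and $p^4<0.2636$. We cut both integrals in (2) at $x=2/3$.

On $[2/3,\infty)$, the functions $\mu$ and $\nu$ are respectively $p^2$ and $p^4$ times the density $2e^{-2(x-2/3)}$. The moments of this density about $2/3$ are $1,\frac12,\frac12$. Lemma 1 with $a=2/3$ and $d=1$ therefore bounds the integral of $\varphi$ against it by $\frac12\big(\varphi(2/3)+\varphi(5/3)\big)$.

On $[0,2/3]$, integration by parts gives the moments in Table 1. The two ratios $m_2/m_1$ are less than $0.407$ and $0.389$, so Lemma 1 applies to both with $a=0$ and $d=0.41$.

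**Table 1.** Moments on $[0,2/3]$, rounded to six decimals.

| | $\mu$ | $\nu$ |
|---|---|---|
| $m_0$ | $\frac53-p^2\approx1.153250$ | $1-p^4\approx0.736403$ |
| $m_1$ | $\frac23(1-p^2)\approx0.324389$ | $2p-\frac23-\frac12p^2-\frac76p^4\approx0.202157$ |
| $m_2$ | $\frac{14}9p^2-\frac23\approx0.131982$ | $\frac{13}9-\frac{11}6p^2-\frac{29}{18}p^4\approx0.078495$ |

### 4.2 Computational result

Six evaluations of (3), together with (4), give Table 2.

**Table 2.** Mean edge lengths, rounded to six decimals.

| $x$ | $f(x/2)$ | $f(x)$ | $g(x)$ |
|---|---|---|---|
| $0.41$ | 0.413573 | 0.558142 | 1.096149 |
| $2/3$ | 0.500024 | 0.773050 | 1.227047 |
| $5/3$ | 0.922599 | 1.715019 | 1.975378 |

Rounding the entries upward to four decimals, we obtain from Lemma 1
$$\begin{aligned}
\int_0^{2/3}f\mu\,dx&\le\frac{1.1533}{3}+0.3244\cdot\frac{0.5582-1/3}{0.41}<0.5624,\\[2pt]
\int_0^{2/3}g\nu\,dx&\le0.7365+0.2022\cdot\frac{1.0962-1}{0.41}<0.7840,\\[2pt]
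\int_{2/3}^\infty f\mu\,dx&\le0.5135\cdot\frac{0.7731+1.7151}{2}<0.6389,\\[2pt]
\int_{2/3}^\infty g\nu\,dx&\le0.2636\cdot\frac{1.2271+1.9754}{2}<0.4221.
\end{aligned}$$
The four bounds add up to $2.4074$. By Theorem 2,
$$\beta_2\le\tfrac38\cdot2.4074=0.902775 .$$

## 5 Conclusion and future work

We have proved the following.

**Theorem 3.** $\beta_2<0.903$. *In particular, $\beta_2<0.90304$.*

We have not optimized the lane height, the delay or the quadrature. The two-lane path also ignores the height of a point within its lane, and it never leaves its strip. It would be interesting to find a rule that uses these freedoms, keeps the renewal structure, and reaches the bound $0.8810$ of [4] by hand.
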